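\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the quadratic bound on the bias terms\\ for random walks with negative drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds in the Markov reward approach rest on estimates of the bias terms that are uniform in time. For irreducible, aperiodic nearest-neighbor walks in the positive orthant with negative drift and a non-negative, component-wise linear reward, Bai and Goseling derived a quadratic estimate from the ergodic theory of Meyn and Tweedie.

We prove their theorem by one induction on the time horizon, using no result from the theory of Markov chains. The proof gives the same quadratic function, does not need aperiodicity, and supplies a formula for the additive constant. A geometric bound follows at once. Its constant differs from the one stated by Bai and Goseling, which we show to be incorrect in general.

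\noindent\textbf{Keywords:} Markov reward approach, bias terms, negative drift, maximum principle
\end{abstract}

\section{Introduction}

The Markov reward approach~\cite{vanDijk} estimates a stationary performance measure of a Markov chain $R$ by comparing $R$ with a chain whose stationary distribution is available. Let $F$ be the one-step reward, and let $F^t(n)$ be the reward that $R$ is expected to collect in $t$ steps from state $n$. The error of the comparison is controlled by the \emph{bias terms} $F^t(n')-F^t(n)$, which have to be bounded independently of $t$. Traditionally one guesses a bound for the model at hand and verifies it by induction on $t$. In~\cite{GBO} the guessing is replaced by a linear program.

Bai and Goseling~\cite{BG} obtained a bound for a whole class of models. They consider irreducible, aperiodic, positive recurrent walks in the positive orthant with negative drift, and non-negative, component-wise linear rewards. Their Theorem~4.6 states that, for neighboring states $n$ and $n'$,
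\begin{equation}\label{eq:intro}
|F^t(n')-F^t(n)|\le V(n)+V(n')+b_0,
\end{equation}
where $V$ is an explicit quadratic function and $b_0$ is an unspecified constant. They verify a drift inequality for $V$. The passage from that inequality to~\eqref{eq:intro}, which is the difficult part, is made by quoting from~\cite[Chapter~14]{MTbook} a bound on a series of weighted total variation distances.

There are other ways to make this passage. One can couple two copies of the walk. This requires irreducibility of the product chain, a stopped form of the drift inequality, and an estimate of the time spent in a finite set before the copies meet. One can also use regeneration, which covers periodic chains. It requires a bound on first-passage rewards and a uniform bound on marginal expectations; see~\cite[Proposition~2]{GI} and~\cite[Propositions~2.1 and~2.3]{GLL}. The closest work avoids stopping times. Hairer and Mattingly~\cite{HM} measure differences against the weight $2+\beta V(x)+\beta V(y)$, and treat distant pairs of states by the drift inequality and the remaining pairs by a minorization. Ca\~nizo and Mischler~\cite[Lemma~4.3]{CM} extend this method to weak drift conditions. Both arguments need the distributions started from two different states to overlap at a common time.

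Our proof needs no such overlap. Since the reward is non-negative, $F^t$ increases with $t$, and this lets us move one state of a pair while the other stays fixed. A single path between the two states then suffices. The \emph{contributions} are the following.
\begin{enumerate}
\item We prove~\eqref{eq:intro}, with the function $V$ of~\cite{BG}, by an induction whose step consists of two short estimates. No stopping time, coupling, norm or stationary distribution occurs.
\item The proof assumes irreducibility and negative drift, but not aperiodicity or positive recurrence. It applies to all pairs of states, and it gives a formula for $b_0$.
\item Under the same assumptions we deduce a geometric bound of the form given in~\cite[Theorem~4.4]{BG}, with a different explicit constant. An example shows that the constant stated there cannot be kept.
\end{enumerate}

The ingredients have precedents. The drift computation is that of~\cite[Lemma~4.5]{BG}, and our first estimate corresponds to the case of distant pairs in~\cite{HM}. Maximizing a penalized difference over pairs of points is the doubling of variables of~\cite{CIL}. Comparing a value function with its value at an extremal state, and using its monotonicity in the horizon, are familiar in average-cost control~\cite{Sennott89,Sennott91}. Our second estimate is a discrete Harnack inequality; see~\cite{ABK} for Harnack inequalities in the value iteration of diffusions. What we add is the combination of these devices into a direct proof of~\eqref{eq:intro}.

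Section~\ref{sec:model} describes the model, and Section~\ref{sec:prelim} introduces the bias terms. The bounds are proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusions} concludes.

\section{Model description}\label{sec:model}

We use the model of~\cite{BG}. The walk $R$ has state space $S=\{0,1,\dots\}^M$ and transition matrix $P$. From $n$ it can move only to the states $n+u$ with
\[
u\in N(n)=\bigl\{u\in\{-1,0,1\}^M : n+u\in S\bigr\}.
\]
There is a finite partition $C=\{C_k\}_{k\in K}$ of $S$ such that $N(n)$ and the probabilities $P(n,n+u)$ do not change as $n$ ranges over one component. The walk is \emph{irreducible} if for all $x,y\in S$ there is a $k\ge0$ with $P^k(x,y)>0$.

We write $|n|=n_1+\dots+n_M$ and $Ph(n)=\sum_m P(n,m)h(m)$. Every such sum has finitely many non-zero terms, so no question of convergence arises.

\begin{definition}
A function $F:S\to[0,\infty)$ is \emph{$C$-linear} if there are coefficients $f_{k,i}$ such that $F(n)=f_{k,0}+\sum_{i=1}^M f_{k,i}n_i$ for all $k\in K$ and $n\in C_k$.
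\end{definition}

For such an $F$, let $f^*$ be the largest of $1$ and the coefficients $f_{k,i}$, $k\in K$, $0\le i\le M$. Then
\begin{equation}\label{eq:growth}
0\le F(n)\le f^*(1+|n|).
\end{equation}

\section{Preliminaries}\label{sec:prelim}

The expected cumulative reward is $F^t=\sum_{k=0}^{t-1}P^kF$, with $F^0=0$. The bias terms are
\[
D^t_u(n)=F^t(n+u)-F^t(n),\qquad n\in S,\ u\in N(n),\ t\ge0 .
\]
We need only two facts about $F^t$. Both are immediate from the definition and $F\ge0$:
\begin{equation}\label{eq:rec}
F^{t+1}=F+PF^t,\qquad F^t\le F^{t+1}.
\end{equation}

\section{Bounds on the bias terms}\label{sec:bounds}

Section~\ref{ssec:drift} contains the drift inequality, and Section~\ref{ssec:quad} the main theorem. Together they form the complete proof. Geometric bounds are treated in Section~\ref{ssec:geom}.

\subsection{Random walks with negative drift}\label{ssec:drift}

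Let $s_i^+(n)$ and $s_i^-(n)$ be the probabilities that a step from $n$ raises and lowers coordinate $i$, respectively.

\begin{definition}
The walk $R$ has \emph{negative drift} if, for $i=1,\dots,M$,
\[
d_i:=\inf_{n\in S:\,n_i>0}\bigl\{s_i^-(n)-s_i^+(n)\bigr\}>0 .
\]
\end{definition}

For a walk with negative drift and a $C$-linear $F$, put
\begin{equation}\label{eq:V}
v_i=\frac{f^*}{d_i},\qquad V(n)=\sum_{i=1}^M v_in_i^2,\qquad b=f^*+\sum_{i=1}^M v_i .
\end{equation}
This $V$ is the function in~\cite[Theorem~4.6]{BG}.

\begin{lemma}\label{lem:drift}
If $R$ has negative drift and $F$ is $C$-linear, then for all $n\in S$,
\begin{equation}\label{eq:drift}
(F+PV-V)(n)\le b-f^*|n| .
\end{equation}
\end{lemma}

\begin{proof}
The expected change of $n_i^2$ in one step is
\[
2n_i\bigl(s_i^+(n)-s_i^-(n)\bigr)+s_i^+(n)+s_i^-(n)\le 1-2d_in_i .
\]
Multiply by $v_i$, sum over $i$, and add the upper bound in~\eqref{eq:growth}.
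\end{proof}

\subsection{Quadratic bounds on the bias terms}\label{ssec:quad}

Let $R$ also be irreducible, and let $k(x,y)$ be the least $k\ge0$ with $P^k(x,y)>0$. Define a finite set and a constant by
\begin{equation}\label{eq:b0}
B=\{n\in S: f^*|n|<2b\},\qquad
b_0=\max_{x,y\in B}\ \frac{b\,k(x,y)}{P^{k(x,y)}(x,y)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $R$ be irreducible with negative drift, and let $F:S\to[0,\infty)$ be $C$-linear. With $V$ and $b_0$ as in~\eqref{eq:V} and~\eqref{eq:b0},
\[
|F^t(x)-F^t(y)|\le V(x)+V(y)+b_0\qquad\text{for all }x,y\in S,\ t\ge0 .
\]
In particular, $|D^t_u(n)|\le V(n)+V(n+u)+b_0$.
\end{theorem}

\begin{proof}
Let $\Delta_t(x,y)=F^t(x)-F^t(y)-V(x)-V(y)$. By symmetry it is enough to show that $\Delta_t\le b_0$ on $S\times S$. We have $\Delta_0\le0\le b_0$. Assume that $\Delta_t\le b_0$. By~\eqref{eq:rec}, \eqref{eq:drift} and $-F\le F$,
\begin{align*}
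\Delta_{t+1}(x,y)&=\sum_{x',y'}P(x,x')P(y,y')\,\Delta_t(x',y')\\
&\qquad+(F+PV-V)(x)+(-F+PV-V)(y)\\
&\le b_0+2b-f^*|x|-f^*|y| .
\end{align*}
Hence $\Delta_{t+1}\le b_0$ outside the finite set $B\times B$.

Suppose that $\Delta_{t+1}$ exceeds $b_0$ somewhere. Then it attains its maximum over $S\times S$ at a pair $(x,y)\in B\times B$. The function
\[
w(n)=\Delta_{t+1}(x,y)-\Delta_{t+1}(n,y)
\]
is non-negative, with $w(x)=0$ and $w(y)=\Delta_{t+1}(x,y)+2V(y)>b_0$. It differs from $V-F^{t+1}$ by a constant, and $F^{t+1}\le F^{t+2}=F+PF^{t+1}$. Therefore $Pw-w\le F+PV-V\le b$. Iterating this $k=k(x,y)$ times gives
\[
P^k(x,y)\,w(y)\le P^kw(x)\le w(x)+kb=kb .
\]
So $w(y)\le b_0$ by~\eqref{eq:b0}, a contradiction.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~4.6]{BG}. Its proof uses the orthant only through Lemma~\ref{lem:drift}. It applies equally to any irreducible chain with finitely many transitions from each state, and any $F,V\ge0$ and $b>0$ such that $F+PV-V$ is at most $b$ everywhere and at most $-b$ outside a finite non-empty set $B$.

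\subsection{Geometric bounds on the bias terms}\label{ssec:geom}

The geometric bound needs no second drift inequality.

\begin{corollary}\label{cor:geom}
Let $R$ and $F$ be as in Theorem~\ref{thm:main}. Take any $r_1,\dots,r_M>1$ and $a_0,\dots,a_M>0$, and let $W(n)=a_0+\sum_{i=1}^M a_ir_i^{n_i}$. Then, for all $n\in S$, $u\in N(n)$ and $t\ge0$,
\[
|D_u^t(n)|\le\Gamma\,[W(n)+W(n+u)],\qquad
\Gamma=\max\Bigl\{\frac{b_0}{2a_0},\ \max_{1\le i\le M}\frac{v_i}{a_i(\log r_i)^2}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Since $z^2\le e^z$ for $z\ge0$, we have $n_i^2\le r_i^{n_i}/(\log r_i)^2$. Thus $V+b_0/2\le\Gamma W$, and Theorem~\ref{thm:main} applies.
\end{proof}

Theorem~4.4 of~\cite{BG} asserts this inequality with another constant, which we now recall. It takes $1<r_i<\inf_{n_i>0}s_i^-(n)/s_i^+(n)$, and particular $a_i>0$ that depend only on $F$ and the $r_i$. It then takes $0<\varepsilon<\varepsilon_*$, where
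\[
\varepsilon_*=\inf_{i,\,n:\,n_i>0}\bigl\{s_i^+(n)(1-r_i)+s_i^-(n)(1-r_i^{-1})\bigr\}.
\]
For a certain finite box $B'\supseteq\{0,1\}^M$ it sets $\delta=\min_{n\in B'}\sum_{m\in B'}P(n,m)$ and
\begin{gather*}
b'=\varepsilon a_0+\sum_{i=1}^M a_i\Bigl((r_i-1)\sup_n s_i^+(n)+\varepsilon\Bigr),\qquad
v'=a_0+\frac{Mb'}{\varepsilon_*-\varepsilon},\\
\gamma=\frac{4b'+2\delta(1-\varepsilon)v'}{\delta^2},\qquad
\eta=\frac{(4-\delta^2)(b')^2}{\delta^5\varepsilon^2},\qquad
\kappa=\frac{\varepsilon}{1+\gamma},\qquad \hat b=v'+\gamma,\\
L=\kappa^{-2}\bigl[\kappa+\hat b+\hat b^2+\eta(\hat b\kappa+\hat b^2)\bigr].
\end{gather*}
Here $\kappa$ and $L$ are the quantities $1-\lambda$ and $M_B$ of~\cite{BG}. The asserted constant is
\begin{equation}\label{eq:printed}
\Gamma'=\frac{(1+\gamma)\rho}{(1-\rho)(\rho-1+L^{-1})},\qquad\text{for any }\rho\in(1-L^{-1},1).
\end{equation}
The next example satisfies all hypotheses of that theorem and violates its conclusion.

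\begin{example}\label{ex}
Let $M=2$ and $0\le\theta\le1/2$. Let the two coordinates move independently, each according to the matrix $Q_\theta$ given by
\[
Q_\theta(0,0)=\theta,\quad Q_\theta(0,1)=1-\theta,\quad
Q_\theta(j,j+1)=\tfrac13,\quad Q_\theta(j,j-1)=\tfrac23\quad(j\ge1).
\]
The walk has negative drift. It is homogeneous on the origin, the two half-axes and the interior, and the indicator $F$ of the origin is $C$-linear for this partition. For $\theta>0$ the walk is irreducible, aperiodic and positive recurrent.

Choose $r_1=r_2=3/2$, so that $\varepsilon_*=1/18$, and let $\varepsilon=1/36$. Then $W$ does not depend on $\theta$, and $\delta=4/9$. The numbers $b'$, $v'$, $\gamma$, $\eta$, $\hat b$ and $1/\kappa$ are bounded uniformly in $\theta$. Hence $L\le\bar L$ for some $\bar L\ge1$ independent of $\theta$. With $\rho=1-1/(2\bar L)$ we get $\Gamma'\le4(1+\gamma)\bar L^2$. The asserted inequality would therefore bound $|F^t(1,0)-F^t(0,0)|$ uniformly in $t\ge0$ and $\theta\in(0,1/2]$. For fixed $t$ this difference is a polynomial in $\theta$, so the same bound would hold at $\theta=0$.

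At $\theta=0$, however, each coordinate changes by $\pm1$ at every step, so the parity of $n_1+n_2$ is conserved. This gives $F^t(1,0)=0$, while
\[
F^t(0,0)=\sum_{k=0}^{t-1}Q_0^k(0,0)^2\longrightarrow\infty .
\]
The series diverges because $Q_0$ is a positive recurrent birth-and-death chain, so that $Q_0^k(0,0)$ does not tend to zero. Thus the bound with constant~\eqref{eq:printed} fails for all sufficiently small $\theta>0$.
\end{example}

The cause lies in~\cite[Lemma~3.7]{BG}. There $\delta$ is a probability of remaining in $B'$, whereas the estimates of~\cite{MT94}, from which the lemma is quoted, depend on minorization constants. A valid constant has to reflect how well the states communicate, as $b_0$ does through~\eqref{eq:b0}.

\section{Conclusions}\label{sec:conclusions}

For an irreducible walk with negative drift and a non-negative $C$-linear reward, the quadratic bound on the bias terms follows from induction on the horizon. The drift inequality confines a worst pair of states to a finite set, and monotonicity in the horizon bounds the difference along a path joining that pair. The geometric bound, with a corrected constant, is a consequence.

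The constant $b_0$ is computed from finitely many transition probabilities, but we do not claim that it is small. For numerical work, the linear program of~\cite[Section~5]{BG}, which we have not revisited, may give much sharper bounds when it is feasible.

\end{document}
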